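\documentclass[a4paper,11pt]{amsart}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb}
\usepackage[margin=2.8cm]{geometry}
\usepackage[colorlinks=true,linkcolor=red,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newtheorem{definition}{Definition}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}

\begin{document}

\title[Critical NLS: stabilization by two multipliers]{A short proof of stabilization for a perturbed quintic defocusing Schr\"odinger equation in $\mathbb{R}^{3}$ damped outside a ball}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We consider the quintic defocusing Schr\"odinger equation in $\R^3$ with a mass term and the damping $a(1-\Delta)^{-1}a\partial_t u$, where $a$ is smooth, $0\le a\le1$, and $a=1$ outside a ball. Braz e Silva, Capistrano--Filho, Carvalho and Dos Santos Ferreira used profile decompositions and microlocal analysis to obtain exponential decay of the energy for data bounded in $H^1$ and small in $H^{-1}$. We prove their theorem with two multipliers, which combine into an explicit Lyapunov functional. The proof applies to all $H^1$ data, with constants depending only on $a$. The decay estimate is elementary. Strichartz estimates and the known global theory of the undamped equation are used only for existence and uniqueness of the solution.
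\end{abstract}

\maketitle
\tableofcontents

\section{Introduction}

\subsection{Addressed issue}
We study the decay produced by a damping term in the energy-critical equation
\begin{equation}\label{nls}
i\partial_t u+\Delta u-u=|u|^4u,\qquad (t,x)\in[0,+\infty)\times\R^3,
\end{equation}
which is the usual quintic defocusing Schr\"odinger equation for the unknown $e^{it}u$. Its flow conserves the energy
\[
E(u)=\int_{\R^3}\Big(\frac12|u|^2+\frac12|\nabla u|^2+\frac16|u|^6\Big)\,dx.
\]
Fix $R>0$ and a function
\begin{equation}\label{hyp}
a\in C^\infty(\R^3;[0,1]),\qquad a(x)=1\quad\text{for } |x|\ge R+1.
\end{equation}
The case of interest is when $a$ vanishes for $|x|\le R$, so that a ball is left undamped. The closed-loop system is
\begin{equation}\label{damped}
\begin{cases}
i\partial_t u+\Delta u-u-|u|^4u-a(1-\Delta)^{-1}a\,\partial_t u=0, & (t,x)\in[0,+\infty)\times\R^3,\\
u(0)=u_0\in H^1(\R^3).
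\end{cases}
\end{equation}
Along its solutions the energy is nonincreasing, which leads to the following question.

\medskip
\noindent\textbf{Stabilization problem:} For which data $u_0$ does $E(u(t))$ tend to zero exponentially, and at what rate?

\subsection{Literature review}
The local and small data theory of \eqref{nls} is due to Cazenave and Weissler \cite{CW}. Colliander, Keel, Staffilani, Takaoka and Tao \cite{CKSTT} proved global existence and space-time bounds for all data of finite energy.

The feedback in \eqref{damped} was used by Dehman, G\'erard and Lebeau \cite{DGL} on compact surfaces, and by Laurent \cite{La} for the cubic equation on some compact manifolds of dimension three. System \eqref{damped} itself was studied by Braz e Silva, Capistrano--Filho, Carvalho and Dos Santos Ferreira. Their main result \cite[Theorem 1.1]{BCCD} assigns to each $\lambda_0>0$ constants $C,\gamma,\delta>0$ for which
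\begin{equation}\label{old}
\|u_0\|_{H^1}\le\lambda_0,\quad \|u_0\|_{H^{-1}}\le\delta
\quad\Longrightarrow\quad E(u(t))\le Ce^{-\gamma t}E(u_0),\quad t\ge0.
\end{equation}
Their proof, the only one we know of, establishes an observability inequality by contradiction. It combines linear and nonlinear profile decompositions, propagation of microlocal defect measures and unique continuation.

We rely instead on the multipliers of Morawetz \cite{Mo}, brought to the nonlinear Schr\"odinger equation by Lin and Strauss \cite{LS}. Two earlier uses of them are close to ours. Aloui, Ibrahim and Nakanishi \cite{AIN} showed that, for the Klein--Gordon equation damped near infinity, a Morawetz estimate can replace linearization and unique continuation, and gives uniform exponential decay even for critical nonlinearities. We follow that principle. Lafontaine and Shakarov \cite{LSh1,LSh2} used the weight $(1+|x|^2)^{1/2}$ to absorb derivatives of the damping coefficient in energy-subcritical Schr\"odinger equations with damping $ia|u|^{2\sigma}u$, $\sigma\ge0$, and obtained $H^1$ bounds, local energy decay and scattering. Our Lyapunov functional has the same form as the modified energy of \cite{LSh2}.

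\subsection{Main result and heuristics}
With strong solutions understood as in Definition \ref{strong} below, our result is the following.

\begin{theorem}\label{main}
Let $a$ satisfy \eqref{hyp}, and set
\begin{equation}\label{K}
K=\sup_{x\in\R^3}\,(1+|x|^2)^{7/2}\big(1-a(x)+|\nabla a(x)|\big),\qquad \gamma=(4K+2)^{-2}.
\end{equation}
For every $u_0\in H^1(\R^3)$, system \eqref{damped} has a unique strong solution on $[0,+\infty)$, and
\begin{equation}\label{decay}
E(u(t))\le 2e^{-\gamma t}E(u_0),\qquad \forall\, t\ge0.
\end{equation}
\end{theorem}

The idea is simple. The energy decreases at the rate $\|a\partial_tu\|_{H^{-1}}^2$. When the equation is tested against $au$, the time derivative appears only through $a\partial_t u$, so the dissipation controls the energy located where $a=1$. What is left over is supported in a ball. There it is controlled by the derivative of a Morawetz functional $M$, which satisfies $|M|\le E$. Hence $E$ minus a small multiple of $M$ decays exponentially.

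Two signs make this work. The quintic term is positive in both computations, so there is no need to compare $u$ with a linear solution. The Morawetz identity also contains $|u|^2$ with a positive weight, so no lower order term remains to be removed by compactness and unique continuation.

\begin{remark}
Let us compare Theorem \ref{main} with \cite{BCCD}.
\begin{itemize}
\item[i.] Every coefficient $a$ allowed in \cite{BCCD} satisfies \eqref{hyp}. Thus \eqref{old} holds for all $\lambda_0$ and all $\delta$, with $C=2$. This also answers the question of global exponential stabilization raised in \cite[Remark 1]{BCCD}.
\item[ii.] We prove \eqref{decay} for any strong solution, on any interval $[0,T]$ where it exists, without dispersive estimates. No result of \cite{BCCD} is used.
\item[iii.] In \cite[Appendix A]{BCCD} the damped solution is constructed for small data. To cover every $\lambda_0$, we construct it for all data. This is the only place where we use the theorem of \cite{CKSTT} on the undamped equation.
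\end{itemize}
\end{remark}

\subsection{Structure of the work}
Section \ref{sec2} establishes the energy and Morawetz identities at the $H^1$ level. Section \ref{sec3} deduces the exponential decay. Existence and uniqueness are proved in Appendix \ref{app}.

\section{Multiplier identities}\label{sec2}

We write
\[
\Lambda=1-\Delta,\qquad B=a\Lambda^{-1}a,\qquad \beta(u)=|u|^4u,\qquad e(u)=|u|^2+|\nabla u|^2+|u|^6,
\]
and $\|u\|_{H^s}=\|\Lambda^{s/2}u\|_{L^2}$. Integrals without a domain are taken over $\R^3$. The bracket $\langle u,v\rangle=\re\int u\bar v$ also denotes the duality between $H^{-1}$ and $H^1$. Multiplication by $a$ is bounded on $H^1$ and on $H^{-1}$, so $B$ is bounded from $H^{-1}$ to $H^1$. The damped equation reads
\begin{equation}\label{eq}
i\partial_tu=\Lambda u+\beta(u)+f,\qquad f=B\partial_tu.
\end{equation}

\subsection{Strong solutions}
For a compact interval $I$, let
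\[
Y(I)=L^6(I;W^{1,18/7}),\qquad N(I)=L^{6/5}(I;W^{1,18/11}),\qquad X(I)=C(I;H^1)\cap Y(I),
\]
the last space carrying the sum of the two norms. Since $\beta(u)=u^3\bar u^2$, $W^{1,18/7}\subset L^{18}$ and $\frac{11}{18}=\frac4{18}+\frac7{18}$, H\"older's inequality gives
\begin{equation}\label{nl}
\|\beta(u)-\beta(v)\|_{N(I)}\le C_1\big(\|u\|_{Y(I)}+\|v\|_{Y(I)}\big)^4\|u-v\|_{Y(I)},
\end{equation}
with $C_1$ independent of $I$. Moreover $X(I)\subset L^{10}(I\times\R^3)$, because $\|u\|_{L^{10}}^{10}\le\|u\|_{L^6}^4\|u\|_{L^{18}}^6$.

\begin{definition}\label{strong}
A \emph{strong solution} on $I$ is a function $u\in X(I)\cap C^1(I;H^{-1})$ satisfying \eqref{eq} in $H^{-1}$. A strong solution on $[0,+\infty)$ is one on every interval $[0,T]$.
\end{definition}

These are the same solutions as in \cite{BCCD}; see Remark \ref{class}.

\subsection{The Morawetz multiplier}
Let $\rho(x)=(1+|x|^2)^{1/2}$. In $\R^3$ one has $D^2\rho=\rho^{-1}\mathrm{Id}-\rho^{-3}x\otimes x$ and $\Delta\rho^s=s(s+1)\rho^{s-2}-s(s-2)\rho^{s-4}$. Therefore
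\begin{equation}\label{rho}
|\nabla\rho|\le1,\qquad D^2\rho\ge\rho^{-3}\,\mathrm{Id},\qquad \Delta\rho=2\rho^{-1}+\rho^{-3},\qquad \Delta^2\rho=-15\rho^{-7}.
\end{equation}
Define the skew-symmetric operator $Au=2\nabla\rho\cdot\nabla u+(\Delta\rho)u$ and the functionals
\begin{align*}
M(u)&=\tfrac12\langle iu,Au\rangle=\im\int\bar u\,\nabla\rho\cdot\nabla u,\\
Q(u)&=\int\Big(2D^2\rho\,\nabla u\cdot\nabla\bar u-\frac12(\Delta^2\rho)|u|^2+\frac23(\Delta\rho)|u|^6\Big).
\end{align*}
Both are continuous on $H^1$, and \eqref{rho} gives
\begin{equation}\label{bounds}
|M(u)|\le E(u),\qquad \|Au\|_{L^2}\le4\|u\|_{H^1},\qquad Q(u)\ge\int\rho^{-7}e(u).
\end{equation}

\begin{lemma}\label{ibp}
For $u\in H^2(\R^3)$ we have $\langle\Lambda u+\beta(u),Au\rangle=Q(u)$.
\end{lemma}

\begin{proof}
By density we may take $u\in C_0^\infty$. Skew-symmetry gives $\langle u,Au\rangle=0$. Next,
\begin{align*}
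\langle-\Delta u,Au\rangle&=\int\Big(2D^2\rho\,\nabla u\cdot\nabla\bar u+\operatorname{div}\big(|\nabla u|^2\nabla\rho\big)+\frac12\nabla\Delta\rho\cdot\nabla|u|^2\Big),\\
\langle\beta(u),Au\rangle&=\int\Big(\frac13\nabla\rho\cdot\nabla|u|^6+(\Delta\rho)|u|^6\Big).
\end{align*}
The divergence has integral zero. Integrating by parts the terms containing $\nabla|u|^2$ and $\nabla|u|^6$, and adding, we obtain $Q(u)$.
\end{proof}

\subsection{Evolution of the two functionals}
Formally, the next lemma is obtained by testing \eqref{eq} against $\partial_tu$ and $Au$. We justify it by regularization. As in Ozawa's treatment of conservation laws \cite{Oz}, the nonlinear term is handled by the duality between space-time norms.

\begin{lemma}\label{identities}
Let $u$ be a strong solution on $I$, and let $D(t)=\|a\partial_tu(t)\|_{H^{-1}}^2$. Then $E(u)$ and $M(u)$ are $C^1$ functions of time, and
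\begin{equation}\label{laws}
\frac{d}{dt}E(u)=-D,\qquad \frac{d}{dt}M(u)=Q(u)+\langle f,Au\rangle.
\end{equation}
\end{lemma}

\begin{proof}
Let $P_\eps=e^{\eps\Delta}$. The function $u_\eps=P_\eps u$ belongs to $C^1(I;H^k)$ for every $k$ and solves
\[
i\partial_tu_\eps=\Lambda u_\eps+\beta(u_\eps)+P_\eps f+r_\eps,\qquad r_\eps=P_\eps\beta(u)-\beta(u_\eps).
\]
Using $\langle i\partial_tu_\eps,\partial_tu_\eps\rangle=0$ and Lemma \ref{ibp}, we get
\begin{equation}\label{reg}
\begin{aligned}
\frac{d}{dt}E(u_\eps)&=\langle\Lambda u_\eps+\beta(u_\eps),\partial_tu_\eps\rangle
=-\langle P_\eps f,\partial_tu_\eps\rangle-\langle r_\eps,\partial_tu_\eps\rangle,\\
\frac{d}{dt}M(u_\eps)&=\langle i\partial_tu_\eps,Au_\eps\rangle
=Q(u_\eps)+\langle P_\eps f,Au_\eps\rangle+\langle r_\eps,Au_\eps\rangle.
\end{aligned}
\end{equation}
On each of $Y(I)$, $N(I)$, $L^{10}_{t,x}$ and $L^2_{t,x}$, the operators $P_\eps$ have norm at most one and tend strongly to the identity as $\eps\to0$. The map $\beta$ is continuous from $Y(I)$ to $N(I)$, by \eqref{nl}, and from $L^{10}_{t,x}$ to $L^2_{t,x}$. Hence $r_\eps\to0$ in $N(I)$ and in $L^2_{t,x}$. In particular, $\langle r_\eps,Au_\eps\rangle\to0$ in $L^1(I)$. Writing $i\partial_tu_\eps=-\Delta u_\eps+P_\eps(u+\beta(u)+f)$ and integrating by parts once, we also find
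\[
\int_I|\langle r_\eps,\partial_tu_\eps\rangle|\,dt
\le\|r_\eps\|_{N(I)}\|u\|_{Y(I)}+\|r_\eps\|_{L^2_{t,x}}\|u+\beta(u)+f\|_{L^2_{t,x}}\longrightarrow0.
\]
Now integrate \eqref{reg} between two times and let $\eps\to0$. Since $u,f\in C(I;H^1)$ and $\partial_tu\in C(I;H^{-1})$, the remaining terms converge by dominated convergence, and the limiting integrands are continuous in time. As $\langle f,\partial_tu\rangle=\langle\Lambda^{-1}a\partial_tu,a\partial_tu\rangle=D$, this proves \eqref{laws}.
\end{proof}

\section{Exponential stabilizability: Proof of Theorem \ref{main}}\label{sec3}

Existence and uniqueness are given by Proposition \ref{gwp}. Let $u$ be the strong solution. We abbreviate $E=E(u(t))$ and $M=M(u(t))$, and denote time derivatives by primes. Since $0\le a\le1$,
\begin{equation}\label{f}
\|f\|_{L^2}\le\|\Lambda^{-1}a\partial_tu\|_{L^2}\le D^{1/2}.
\end{equation}

\medskip
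\noindent\textbf{Step 1. Energy in the damped region.}
Testing \eqref{eq} against $au\in H^1$ gives
\[
\int a\,e(u)+\re\int\bar u\,\nabla a\cdot\nabla u=\langle ia\partial_tu,u\rangle-\langle f,au\rangle.
\]
By \eqref{f} and the inequality $|u||\nabla u|\le e(u)$, it follows that
\begin{equation}\label{ext}
\int\big(a-|\nabla a|\big)\,e(u)\le2D^{1/2}\|u\|_{H^1}.
\end{equation}

\medskip
\noindent\textbf{Step 2. Energy in the ball.}
The second identity in \eqref{laws}, together with \eqref{bounds} and \eqref{f}, yields
\begin{equation}\label{int}
\int\rho^{-7}e(u)\le M'+4D^{1/2}\|u\|_{H^1}.
\end{equation}

\medskip
\noindent\textbf{Step 3. The Lyapunov functional.}
The constant $K$ in \eqref{K} is nonnegative, and it is finite because $1-a$ has compact support. By its definition, $1\le a-|\nabla a|+K\rho^{-7}$ on $\R^3$. Set $L=2(2K+1)^2$. Adding $K$ times \eqref{int} to \eqref{ext}, we obtain
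\[
\int e(u)\le KM'+(4K+2)D^{1/2}\|u\|_{H^1}\le KM'+LD+\frac12\|u\|_{H^1}^2.
\]
Since $E\le\int e(u)-\frac12\|u\|_{H^1}^2$ and $D=-E'$, this says that
\[
V=LE-KM\qquad\text{satisfies}\qquad V'\le-E.
\]
From $|M|\le E$ and $L\ge16K$ we get $\frac{15}{16}LE\le V\le\frac{17}{16}LE$. Thus $V'\le-V/(2L)=-\gamma V$, and therefore
\[
E(u(t))\le\frac{16}{15L}\,e^{-\gamma t}V(0)\le\frac{17}{15}\,e^{-\gamma t}E(u_0).
\]
This proves \eqref{decay}.\qed

\appendix

\section{The Cauchy problem}\label{app}

\subsection{Auxiliary results}
We quote two results on undamped equations. They are usually stated with $-\Delta$ in place of $\Lambda$, and multiplication by $e^{it}$ passes from one form to the other. The first consists of the Strichartz estimates for the admissible pairs $(\infty,2)$ and $(6,\frac{18}{7})$, applied to a function and to its gradient.

\begin{lemma}[{\cite[Theorem 2.3.3]{Ca}}]\label{str}
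There is $C_0\ge1$ such that, for all $I=[t_0,t_1]$, $w_0\in H^1$, $g\in N(I)$ and $h\in L^1(I;H^1)$, the solution of $i\partial_tw=\Lambda w+g+h$, $w(t_0)=w_0$, belongs to $X(I)$ and satisfies
\[
\|w\|_{X(I)}\le C_0\big(\|w_0\|_{H^1}+\|g\|_{N(I)}+\|h\|_{L^1(I;H^1)}\big).
\]
\end{lemma}

\begin{theorem}[{\cite[Theorem 1.1 and Lemma 3.12]{CKSTT}}]\label{undamped}
For every $\lambda>0$ there is $b>0$ such that, if $\|u_0\|_{H^1}\le\lambda$, the problem $i\partial_tv=\Lambda v+\beta(v)$, $v(0)=u_0$, has a solution $v\in X([0,1])$ with $\|v\|_{X([0,1])}\le b$.
\end{theorem}

Next we eliminate the time derivative from the damping term. As in \cite{DGL,BCCD}, this is done by inverting the operator in front of $\partial_tu$.

\begin{lemma}\label{F}
There is a map $F:H^1\to H^1$, Lipschitz on bounded sets and with $F(0)=0$, such that for $u\in C(I;H^1)$ equation \eqref{eq}, in the sense of distributions, is equivalent to
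\begin{equation}\label{eqF}
i\partial_tu=\Lambda u+\beta(u)+F(u).
\end{equation}
Every such solution belongs to $C^1(I;H^{-1})$.
\end{lemma}

\begin{proof}
The operator $B$ is bounded and self-adjoint on $L^2$, so $i-B$ is invertible on $L^2$. It is also invertible on $H^{-1}$. Indeed, for $w,h\in H^{-1}$, the equation $(i-B)w=h$ holds if and only if $z=w+ih$ lies in $L^2$ and solves $(i-B)z=-iBh$, and $Bh\in L^2$.

The map $G(u)=\Lambda u+\beta(u)$ from $H^1$ to $H^{-1}$ is Lipschitz on bounded sets, because $H^1\subset L^6$ and $L^{6/5}\subset H^{-1}$. Equation \eqref{eq} means that $\partial_tu=(i-B)^{-1}G(u)$, and the right-hand side belongs to $C(I;H^{-1})$. Since $i(i-B)^{-1}=1+B(i-B)^{-1}$, we may take $F=B(i-B)^{-1}G$.
\end{proof}

\subsection{Existence}
We solve \eqref{eqF} by perturbing the undamped solution on a time interval whose length depends only on the $H^1$ norm of the data. This is the method used by Zhang \cite{Zh} and by Tao, Visan and Zhang \cite{TVZ} for subcritical power perturbations.

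\begin{proposition}\label{gwp}
Let $a$ satisfy \eqref{hyp}. For every $u_0\in H^1(\R^3)$, system \eqref{damped} has a unique strong solution on $[0,+\infty)$.
\end{proposition}

\begin{proof}
\emph{Uniqueness.} Suppose that two strong solutions $u,\tilde u$ agree at time $t_0$, and let $I=[t_0,t_0+s]$. Lemma \ref{str} and \eqref{nl} give
\[
\|u-\tilde u\|_{X(I)}\le C_0\Big(C_1\big(\|u\|_{Y(I)}+\|\tilde u\|_{Y(I)}\big)^4+\ell s\Big)\|u-\tilde u\|_{X(I)},
\]
where $\ell$ is a Lipschitz constant of $F$ on a ball containing the values of $u$ and $\tilde u$ near $t_0$. The coefficient on the right tends to zero with $s$, so $u=\tilde u$ on $I$ for small $s$. Uniqueness follows by continuity.

\smallskip
\emph{Local existence.} Let $\|u_0\|_{H^1}\le\lambda$, and take $v$ and $b$ from Theorem \ref{undamped}. Let now $\ell$ be a Lipschitz constant of $F$ on the closed ball of radius $b+1$ in $H^1$. Choose $\eta\in(0,1]$, an integer $m\ge1$, numbers $\delta_0,\dots,\delta_m$ and $\tau\in(0,1]$, in this order, so that
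\[
C_0C_1(4\eta)^4\le\tfrac14,\qquad m\ge(b/\eta)^6,\qquad \delta_j=(4C_0)^{j-m}\eta,\qquad \tau\ell(b+1)\le\delta_0.
\]
They depend only on $\lambda$ and $a$. Divide $[0,\tau]$ into $m$ consecutive intervals $I_j=[t_{j-1},t_j]$ with $\|v\|_{Y(I_j)}\le\eta$. The function $u=v+w$ solves \eqref{eqF} with datum $u_0$ provided that
\begin{equation}\label{w}
i\partial_tw=\Lambda w+\big(\beta(v+w)-\beta(v)\big)+F(v+w),\qquad w(0)=0.
\end{equation}

Assume that $w$ has been constructed up to time $t_{j-1}$, with $\|w(t_{j-1})\|_{H^1}\le\delta_{j-1}$. This is trivially true for $j=1$. For $z$ in the closed ball of radius $\delta_j$ in $X(I_j)$, let $\Phi(z)$ be the solution given by Lemma \ref{str} with datum $w(t_{j-1})$ and
\[
g=\beta(v+z)-\beta(v),\qquad h=F(v+z).
\]
On this ball $\|v+z\|_{Y(I_j)}\le2\eta$ and $\|v+z\|_{L^\infty(I_j;H^1)}\le b+1$. By \eqref{nl}, and since $C_0\tau\ell\le C_0\delta_0\le\frac14$, we have
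\begin{align*}
\|\Phi(z)\|_{X(I_j)}&\le C_0\delta_{j-1}+\tfrac14\delta_j+C_0\delta_0\le\tfrac34\delta_j,\\
\|\Phi(z)-\Phi(\tilde z)\|_{X(I_j)}&\le\big(\tfrac14+C_0\tau\ell\big)\|z-\tilde z\|_{X(I_j)}\le\tfrac12\|z-\tilde z\|_{X(I_j)}.
\end{align*}
The fixed point of $\Phi$ extends the solution of \eqref{w} to $I_j$, with $\|w(t_j)\|_{H^1}\le\delta_j$. After $m$ steps we obtain, by Lemma \ref{F}, a strong solution on $[0,\tau]$.

\smallskip
\emph{Global existence.} Fix $\lambda>0$ with $\lambda^2\ge2E(u_0)$. By Lemma \ref{identities}, $\|u(t)\|_{H^1}^2\le2E(u(t))\le\lambda^2$ as long as the solution exists. The construction can therefore be repeated indefinitely with the same $\tau$.
\end{proof}

\begin{remark}\label{class}
In \cite{BCCD}, solutions are taken in $C(I;H^1)$ with $u\in L^{10}_{t,x}$ and $\nabla u\in L^{10/3}_{t,x}\cap L^{10}_tL^{30/13}_x$. Such a solution lies in $Y(I)$, by interpolation between $L^\infty_tL^2_x$ and $L^{10/3}_{t,x}$, and in $C^1(I;H^{-1})$ by Lemma \ref{F}. Conversely, if $u$ is a strong solution, then $\beta(u)\in N(I)$ and $F(u)\in C(I;H^1)$. The Strichartz estimates \cite[Theorem 2.3.3]{Ca} for the pairs $(\frac{10}3,\frac{10}3)$ and $(10,\frac{30}{13})$ then give the two bounds on $\nabla u$, and we have seen that $X(I)\subset L^{10}_{t,x}$. So the two notions of solution coincide.
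\end{remark}

\end{document}
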